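# Deterministic Nash Equilibrium Seeking from Inexact Gradient Signs Has Quasi-Polynomial Round Complexity in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign and saturation feedback steer the players of a strongly monotone game to its Nash equilibrium in finite continuous time. This paper determines how many measurements such feedback requires. Let $\kappa$ be the condition number, and normalize the monotonicity modulus and the bound on the equilibrium actions to one. Actions are scalar, the action range and the saturation level are at most $\kappa^{1/250}$, and gradients are measured with adversarial errors of mean absolute size $\kappa^{-1/250}$. We prove that, with sufficiently many players, every deterministic algorithm needs $\kappa^{\Omega(\log\kappa)}$ rounds to halve the root-mean-square distance to the equilibrium, even with unlimited communication. If each player uses only its own measurements, $\kappa^4$ players suffice for this conclusion. An algorithm using one sign per player per round attains $\kappa^{O(\log\kappa)}$, so the order of the exponent is sharp. With the same errors and a high saturation level, $O(\kappa^2)$ rounds suffice.

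**AMS subject classifications:** 91A10, 91A26, 90C60, 68Q17

**Key words:** Nash equilibrium, monotone game, sign feedback, saturation, oracle complexity.

## 1 Introduction

In a non-cooperative game, each player controls one argument of a cost that depends on all players' actions. A Nash equilibrium seeking algorithm must bring the players to a profile at which none gains by deviating. Distributed algorithms usually combine gradient play with a protocol for estimating the other players' actions [2,3].

Following work on finite-time gradient flows [4] and bounded inputs [5], Fang, Lü and Wen [1] let each player move according to the sign, or a saturated version, of its own partial derivative. They proved finite-time convergence in strongly monotone games and proposed further improvement of the convergence speed as a research direction. In the normalization used below, with unit speeds, exact estimates and unconstrained actions, their Lyapunov inequality bounds the settling time from the origin by $N\kappa$. Here $N$ is the number of players and $\kappa$ is the condition number. A discontinuous flow, however, consults the gradient infinitely often in that time. It is therefore natural to ask whether polynomially many measurements of this kind suffice.

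The question extends beyond finite-time control. The direction of a player's own gradient is the first-order information contained in its ordinal preferences [6]. On a box, the gradient signs are also the answer of the linear minimization oracle used by the Frank–Wolfe method and generalized fictitious play. Hough [7] proved asymptotic convergence of those methods for monotone problems, with rates when the feasible set is strongly convex. Daskalakis and Pan [8] proved slow convergence for one algorithm, fictitious play with adversarial ties. Hazan and Koren [9] proved oracle lower bounds for matrix games that are polynomial in the number of strategies. Vasin et al. [10] obtained polynomial complexity when the Euclidean relative error of the operator is small, which is not the case for signs. None of these results decides whether some algorithm can use signs efficiently in strongly monotone games.

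We give a negative answer for deterministic algorithms that must tolerate small measurement errors. Suppose that actions are scalar, the action range and saturation level are at most $\kappa^{1/250}$, and errors of mean absolute size $\kappa^{-1/250}$ are allowed. Theorem 3.1 shows that, for large $\kappa$ and sufficiently many players, no such algorithm can guarantee appreciable progress in $\kappa^{c\log\kappa}$ rounds. The number of players needed is polynomial in the number of rounds. For uncoupled algorithms, which include the action updates of [1], it is polynomial in $\kappa$. This lower bound is the contribution of the paper. We also include a matching algorithm so that its sharpness can be checked. The lower bound does not cover error-free measurements, randomized algorithms or unbounded actions.

The proof has two stages. First, we construct a convex family of martingales whose unrevealed increments can be placed almost entirely beyond the saturation level. Second, we select members of this family in response to the algorithm and show that the responses come from one strongly monotone game. The second stage follows the resisting-oracle method [11]. It uses the extension theory of Kirszbraun and Minty [12,13] and a transcript-counting argument from adaptive data analysis [14]. The analysis of the algorithm uses a multiplier of Zames–Falb type [15].

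Section 2 formulates the problem, Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 contains examples, and Section 6 concludes.

## 2 Preliminaries and problem formulation

### 2.1 Basic notations and tools

For $x,y\in\mathbb R^N$, all norms and inner products are averaged over the players:
$$\langle x,y\rangle=\frac1N\sum_i x_iy_i,\qquad \|x\|=\langle x,x\rangle^{1/2},\qquad \|x\|_1=\frac1N\sum_i|x_i|\le\|x\|.$$
The functions $\operatorname{sign}$ and $\operatorname{sat}_b(s)=\max\{-b,\min\{s,b\}\}$ act coordinatewise. Logarithms are natural. Besides Kakutani's fixed point theorem, we use three published results.

- **Kirszbraun's theorem [12].** A 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space.
- **Hoeffding's inequality [16].** An average of $N$ independent variables with values in $[-M,M]$ differs from its mean by more than $\zeta$ with probability at most $2\exp(-N\zeta^2/(2M^2))$.
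- **The discrete Hilbert transform [17].** For $2\le p<\infty$, convolution with $(1/(\pi j))_{j\ne0}$ has norm $\cot(\pi/(2p))\le 2p/\pi$ on $\ell^p(\mathbb Z)$.

### 2.2 Problem formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in[-R,R]$, where $R\ge1$, and has a cost $f_i\in C^2(\mathbb R^N)$. Write $\Gamma_i=\partial f_i/\partial x_i$.

**Assumption 2.1.** There is $x^*\in[-1,1]^N$ with $\Gamma(x^*)=0$, and for all $x,y\in\mathbb R^N$,
$$\langle\Gamma(x)-\Gamma(y),x-y\rangle\ge\|x-y\|^2,\qquad \|\Gamma(x)-\Gamma(y)\|\le\kappa\|x-y\|.$$

Then $x^*$ is the unique Nash equilibrium, and $\|x^*\|\le1$. Every smooth map $\Gamma$ with these properties comes from a game, namely $f_i(x)=\int_0^{x_i}\Gamma_i(s,x_{-i})\,ds$.

**Assumption 2.2.** In round $t$ the players choose $x^t\in[-R,R]^N$, and player $i$ receives
$$u_i^t=\operatorname{sat}_{\bar u}\big(\Gamma_i(x^t)+\xi_i^t\big),\qquad \|\xi^t\|_1\le\delta. \tag{2.1}$$
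The saturation level $\bar u>0$ is fixed, and the errors are otherwise arbitrary.

**Definition 2.1.** A *deterministic algorithm* chooses $x^t$ as a function of the earlier measurement vectors. It is *uncoupled* if $x_i^t$ depends only on the earlier measurements of player $i$. The rules may depend on $i,t,N,\kappa,R,\bar u$ and $\delta$.

**Remark 2.1.** Algorithms learn about the costs only through (2.1). A general algorithm has unlimited memory, computation and communication, so a lower bound for it holds on every communication graph. Since $u_i^t$ determines the measured sign, the bound also holds for sign feedback.

## 3 A lower bound for Nash equilibrium seeking with saturated gradients

**Theorem 3.1.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$ there is an integer $T$ with $\kappa^{c\log\kappa}\le T\le\kappa^{\log\kappa}$. Let*
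$$1\le R\le\kappa^{1/250},\qquad 0<\bar u\le\kappa^{1/250},\qquad \delta\ge\kappa^{-1/250},$$
*and consider either*

*(a) any deterministic algorithm for $N\ge T^4$ players, or*

*(b) any deterministic uncoupled algorithm for $N\ge\kappa^4$ players.*

*Then there are a game with $C^\infty$ costs satisfying Assumption 2.1 and errors satisfying Assumption 2.2 such that*
$$\|x^t-x^*\|\ge0.99,\qquad t=1,\dots,T.$$

The idea is the following. If a gradient lies far beyond the saturation level, a fair bet on an unrevealed random variable can be added to it without changing the measurement. We arrange such bets on a tree, with the winnings at lower nodes backing the bets at higher nodes. Wins are rare, so a mixture of many bets has little cancellation. As a result, each level of the tree weakens the signal by only a constant factor, while multiplying the number of rounds by the branching number.

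Let $\theta=1/800$, let $J$ be the largest integer with $\theta^{-112J}\le\kappa$, and put
$$\mu=\theta^J,\quad \gamma=\mu^4,\quad K=2^J,\quad T=K^J,\quad B=\gamma^{-11},\quad \eta=\gamma^{27}. \tag{3.1}$$
Then $\gamma^{-28}\le\kappa$, $3(J+1)K\le1/\gamma$, and $T=2^{J^2}$ has the asserted size. Throughout, $\kappa$ is sufficiently large.

Take the complete $K$-ary tree of height $J$, with root $o$ and leaves $1,\dots,T$ from left to right. For a node $g$, let $|g|$ be its height and $t(g)$ its last leaf. Write $d\prec g$ if $d$ is a proper descendant of $g$. Order the nodes by $t(g)$, breaking ties by increasing height, and denote this order by $<$. Descendants precede their ancestors, and $o$ is last. A node is *revealed at time $t$* if $t(g)\le t$.

Each node has a *mark* $(\sigma_g,Z_g)$. Here $\sigma_g$ is a uniform sign, and $Z_g$ equals $\gamma^{-3}$ with probability $\gamma^3$ and zero otherwise. All these variables are independent. Let $\mathcal F_t$ be generated by the marks revealed at time $t$.

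The numbers $w_n=1/(200n^2)$, $n\ge1$, satisfy
$$\sum_n w_n\le\frac1{100},\qquad \sum_{j=1}^{n-1}w_jw_{n-j}\le\frac{w_n}2,\qquad w_n\ge4\theta^n. \tag{3.2}$$
For the middle inequality, note that one factor in each term is at most $4w_n$. We write $w_{gd}=w_{|g|-|d|}$.

A *flow* is a probability vector $\phi$ on the leaves, and $\phi_g$ denotes the total flow under $g$. *Stakes* are nonnegative functions $a_g^+,a_g^-$ of the marks preceding $g$. Define
$$a_g=a_g^++a_g^-,\qquad m_g=2Z_g\,a_g^{\sigma_g},\qquad \Delta_g=\sigma_gm_g-a_g^++a_g^-.$$
Given the preceding marks, $\Delta_g$ has mean zero, while $m_g$ and $\sigma_g\Delta_g$ have mean $a_g$. Also $|\Delta_g|\le m_g+a_g$.

Let $\mathcal Z$ be the set of pairs $z=(\phi,a)$ such that $a_g^\pm=\phi_g/2$ at the leaves and, at every internal node,
$$a_g\le\sum_{d\prec g}w_{gd}m_d,\qquad a_g\le\gamma^{-7}\phi_g,\qquad \mathbb Ea_g\ge\theta^{|g|}\phi_g. \tag{3.3}$$
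The first two inequalities are pointwise. The probability space is finite and all constraints are linear, so $\mathcal Z$ is a polytope. The *default stakes*
$$a_g^\pm=\tfrac12\theta^{|g|}\sum_{\text{leaves }r\prec g}m_r$$
satisfy (3.3) at $g$, with $\mathbb Ea_g=\theta^{|g|}\phi_g$, whatever the stakes at the other internal nodes.

Finally, define the linear maps
$$G(z)=\sum_g\Delta_g,\qquad Y_t(z)=\sum_{t(g)\le t}\Delta_g=\mathbb E[G(z)\mid\mathcal F_t].$$

**Lemma 3.1.** *Let $z\in\mathcal Z$, let $I$ be an initial segment of the nodes, and let $\mathbb E_I$ denote expectation given the marks in $I$. Put $n_e=m_e$ for $e\in I$, $n_e=\phi_e$ for leaves outside $I$, and $n_e=0$ otherwise. Then*
$$\mathbb E_Im_g\le n_g+2\sum_{e\prec g}w_{ge}n_e. \tag{3.4}$$
*Moreover,*
$$\sum_g\mathbb Em_g\le1.02,\qquad \mathbb E|G|\le3,\qquad \sum_g|\Delta_g|\le B,\qquad \mathbb E[\sigma_oG]\ge\mu. \tag{3.5}$$

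*Proof.* If $g$ is a leaf or $g\in I$, then $\mathbb E_Im_g=n_g$. Otherwise $\mathbb E_Im_g=\mathbb E_Ia_g\le\sum_{d\prec g}w_{gd}\mathbb E_Im_d$. Induction on the height and the middle inequality of (3.2) give (3.4).

The case $I=\emptyset$ gives the first two bounds in (3.5). The third follows from $|\Delta_g|\le3\gamma^{-3}a_g$ and $\sum_ga_g\le(J+1)\gamma^{-7}$. Since $o$ is last, $\mathbb E[\sigma_oG]=\mathbb Ea_o\ge\mu$. □

Let $\psi(s)=\int_0^s\operatorname{sat}_1(r)\,dr$. This function is convex and 1-Lipschitz, and it is affine on $[1,\infty)$ and on $(-\infty,-1]$. The next lemma is the main step. It says that the unrevealed increments can be rearranged so that $\psi$ barely detects them.

**Lemma 3.2.** *Suppose that $z\in\mathcal Z$ and $\sum_{r>t}\phi_r\le\gamma$. There is $z'\in\mathcal Z$, with the same flow and the same stakes at all nodes revealed at time $t$, such that*
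$$\mathbb E\psi(G(z'))\le\mathbb E\psi(Y_t(z))+8J\gamma.$$

*Proof.* Write $Y=Y_t(z)$. In Steps 1–3, the letters $d$ and $g$ range over revealed nodes.

*Step 1: the first dominant jump.* Put $X_g=\gamma^{-1}+\sum_{d<g}m_d$. Let $\tau$ be the first revealed node with $m_\tau\ge20X_\tau$, and let $\tau=\infty$ if there is none. Put $X=\gamma^{-1}+\sum_{g<\tau}m_g$. By (3.5) and Markov's inequality, $\mathbb P(\tau<\infty)\le\gamma$.

A node has at most one ancestor of each height. Hence (3.2) and (3.3) give
$$\sum_{g\le\tau}a_g\le1+X/100\le X/50. \tag{3.6}$$
Both $X_g$ and the event $\{g\le\tau\}$ are determined by the marks preceding $g$. Therefore
$$\mathbb EX^2-\gamma^{-2}=\mathbb E\sum_{g<\tau}m_g(2X_g+m_g)\le22\,\mathbb E\sum_{g\le\tau}a_gX_g\le\frac{22}{50}\mathbb EX^2,$$
and so
$$\mathbb EX^2\le2\gamma^{-2}. \tag{3.7}$$

*Step 2: this jump is often not cancelled.* On $\{\tau<\infty\}$, let $\mathbb E_\tau$ denote expectation given the marks up to $\tau$. We have $100\le X\le m_\tau/20$. By (3.6),
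$$\Big|\sum_{g\le\tau}\Delta_g-\sigma_\tau m_\tau\Big|\le1.02X\le m_\tau/10.$$
Applying (3.4) separately for each value of $\tau$ gives
$$\mathbb E_\tau\sum_{g>\tau}|\Delta_g|\le2\Big(1+\frac{1+X+m_\tau}{50}\Big)\le m_\tau/20.$$
By Markov's inequality, $|Y|\ge m_\tau/2$ with conditional probability at least $1/2$. Define the $\mathcal F_t$-measurable event
$$A=\{\tau<\infty,\ X\le\gamma^{-3},\ |Y|\ge m_\tau/2\}.$$

*Step 3: enough stake is available on $A$.* For an unrevealed internal node $q$, put
$$S_q=\mathbf 1_{\{\tau<\infty\}}\sum_{d\prec q,\ d\le\tau}w_{qd}m_d.$$
On $\{\tau<\infty\}$,
$$\sum_qS_q\le(X+m_\tau)/100\le m_\tau/50. \tag{3.8}$$

Let $\mathcal M$ consist of the revealed descendants of $q$ whose parents are unrevealed. Each such parent is an ancestor of leaf $t$, so $|\mathcal M|\le JK$. The subtrees rooted in $\mathcal M$ are disjoint and carry flow at least $\phi_q-\gamma$. Thus (3.2) and (3.3) give
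$$\mathbb E\sum_{g\in\mathcal M}w_{qg}m_g\ge4\theta^{|q|}(\phi_q-\gamma). \tag{3.9}$$

We bound the left side from above. Since
$$m_g\mathbf 1_{\{g<\tau\}}\le20X_g\mathbf 1_{\{g\le\tau\}}\mathbf 1_{\{Z_g\ne0\}},$$
the terms with $g<\tau$ contribute at most $JKw_1\cdot20\gamma^3\,\mathbb EX\le\gamma$. For the other terms, use (3.4), the inequality $2w_iw_j\le w_{i+j}$ and the disjointness of the subtrees. On $\{\tau<\infty\}$ they give
$$\mathbb E_\tau\sum_{g\in\mathcal M,\ g\ge\tau}w_{qg}m_g\le\sum_{e\prec q}w_{qe}n_e\le S_q+1.$$
As $\mathbb P(\tau<\infty)\le\gamma$, we obtain $\mathbb ES_q\ge4\theta^{|q|}(\phi_q-\gamma)-2\gamma$.

Next, (3.6)–(3.8) show that
$$\mathbb E[S_q\mathbf 1_{\{X>\gamma^{-3}\}}]\le\mathbb E\sum_{g\le\tau}m_g\mathbf 1_{\{X_g>\gamma^{-3}\}}=\mathbb E\sum_{g\le\tau}a_g\mathbf 1_{\{X_g>\gamma^{-3}\}}\le\frac{\gamma^3\,\mathbb EX^2}{50}\le\gamma.$$
The variables $S_q$ and $X$ are determined by the marks up to $\tau$. Step 2 now yields
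$$\mathbb E[S_q\mathbf 1_A]\ge\tfrac12\big(4\theta^{|q|}(\phi_q-\gamma)-3\gamma\big)\ge2\theta^{|q|}\phi_q-2\gamma. \tag{3.10}$$

*Step 4: the new stakes.* Call an unrevealed internal node $q$ *heavy* if $\theta^{|q|}\phi_q\ge2\gamma$. At a heavy node, stake $S_q\mathbf 1_A$ on the sign of $Y$ and zero on the opposite sign. Use default stakes at all other unrevealed internal nodes.

The heavy stakes are $\mathcal F_t$-measurable. They satisfy the first inequality of (3.3) by the definition of $S_q$, and the third by (3.10). They satisfy the second because $\phi_q\ge\gamma$ and, on $A$, (3.6) gives $S_q\le m_\tau\le2\gamma^{-3}a_\tau\le\gamma^{-6}$. We have thus defined $z'\in\mathcal Z$.

Let $Y'$ be $Y$ plus the new increments at the heavy nodes. Outside $A$ we have $Y'=Y$. On $A$, (3.8) gives
$$\operatorname{sign}(Y)\,Y'\ge|Y|-\sum_qS_q\ge1,$$
so $Y$ and $Y'$ lie in one interval on which $\psi$ is affine. Since $\mathbb E[Y'\mid\mathcal F_t]=Y$, it follows that $\mathbb E\psi(Y')=\mathbb E\psi(Y)$.

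Nodes whose leaves all exceed $t$ have total expected stake at most $2\gamma$. There are at most $J$ other unrevealed nodes, and each of them that is not heavy has expected stake below $2\gamma$. Hence $\mathbb E|G(z')-Y'|\le2(2J+2)\gamma\le8J\gamma$. Since $\psi$ is 1-Lipschitz, the lemma follows. □

We next describe how to answer a sequence of queries with elements $z^1,\dots,z^T$ of $\mathcal Z$. Given the earlier answers, let
$$\mathcal Z_t=\big\{z\in\mathcal Z:\ \Delta_g(z)\in\operatorname{span}\{\Delta_g(z^s):s\le t(g)\}\ \text{ whenever }t(g)<t\big\}.$$
This polytope contains the element $z^\circ$ that has all flow on leaf $T$ and default stakes, and $Y_{t-1}(z^\circ)=0$. The $t$-th *query* is a function $\ell_t$ on $\mathcal Z_t$ that is linear in $Y_{t-1}(z)$.

Define
$$\Omega(z)=\mathbb E\Big[\gamma^4\psi(G(z))+\frac\eta2G(z)^2\Big],\qquad \chi(\phi,\phi')=\sum_{r,r'}\operatorname{sign}(r'-r)\,\phi_r\phi'_{r'},$$
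where $r,r'$ range over the leaves. By (3.5), $0\le\Omega\le\gamma^3$. The form $\chi$ is skew and charges for placing flow on late leaves.

By Kakutani's theorem, there is $z^t=(\phi^t,a^t)\in\mathcal Z_t$ that maximizes
$$z=(\phi,a)\ \longmapsto\ \ell_t(z)-\Omega(z)-\gamma\chi(\phi^t,\phi) \tag{3.11}$$
over $\mathcal Z_t$. Select it by a fixed rule, and write $G^t=G(z^t)$ and $Y^t=Y_t(z^t)$.

Every answer $z^s$ belongs to every $\mathcal Z_t$. Indeed, the condition at a node $g$ holds by definition when $s\le t(g)$, and because $z^s\in\mathcal Z_s$ when $s>t(g)$.

**Lemma 3.3.** *For every sequence of queries and all $s,t$,*
$$\ell_t(z^t)-\ell_t(z^s)-\ell_s(z^t)+\ell_s(z^s)\ge\eta\,\mathbb E(G^t-G^s)^2,\qquad \ell_t(z^t)\ge-2\gamma. \tag{3.12}$$
*Let $\widehat G^t$ be the number nearest to $G^t$ with $\operatorname{sat}_{1/2}(\widehat G^t)=\operatorname{sat}_{1/2}(Y^t)$. Then*
$$\mathbb E|\widehat G^t-G^t|\le7\sqrt{J\gamma}. \tag{3.13}$$

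*Proof.* Optimality and the quadratic term in $\Omega$ give, for $z\in\mathcal Z_t$,
$$\ell_t(z)-\Omega(z)-\gamma\chi(\phi^t,\phi)\le\ell_t(z^t)-\Omega(z^t)-\frac\eta2\mathbb E(G(z)-G^t)^2. \tag{3.14}$$
Take $z=z^s$ and add the inequality with $s,t$ interchanged. The terms in $\Omega$ and $\chi$ cancel, which proves the first part of (3.12). Taking $z=z^\circ$ proves the second.

Let $F=\sum_{r>t}\phi_r^t$. Move this flow to leaf $t$, keep the stakes at nodes with $t(g)<t$, and use default stakes at the other internal nodes. The resulting $z\in\mathcal Z_t$ satisfies
$$\ell_t(z)=\ell_t(z^t),\qquad \chi(\phi^t,\phi)=-\phi_t^tF-F^2.$$
Hence (3.14) gives $\gamma F^2\le\gamma^3$, that is, $F\le\gamma$.

Apply Lemma 3.2 to $z^t$. The element $z'$ lies in $\mathcal Z_t$ and has the same flow and the same value of $\ell_t$. Thus $\Omega(z^t)\le\Omega(z')$. Since $\eta B^2=\gamma^5$,
$$\mathbb E\psi(G^t)-\mathbb E\psi(Y^t)\le9J\gamma.$$
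The left side equals $\mathbb ED(G^t,Y^t)$, where $D(v,y)=\psi(v)-\psi(y)-\psi'(y)(v-y)\ge0$.

Put $b=|\widehat G^t-G^t|$. If $b>0$, then $\widehat G^t$ lies in $[-1/2,1/2]$ and between $G^t$ and $Y^t$. Consequently
$$D(G^t,Y^t)\ge D(G^t,\widehat G^t)\ge\int_0^b\min\{r,\tfrac12\}\,dr\ge\tfrac14\min\{b,b^2\}.$$
Splitting at $b=1$ gives $\mathbb Eb\le36J\gamma+6\sqrt{J\gamma}\le7\sqrt{J\gamma}$. □

*Proof of Theorem 3.1.* Put $\lambda=\mu/8$ and $\zeta=\gamma^{29}$. Since $\mu\le800\kappa^{-1/112}$, for large $\kappa$ we have
$$\max\{R,\bar u\}\le\frac1{4\lambda}\le B,\qquad 64\sqrt J\,\mu\le\delta. \tag{3.15}$$
Give each player an independent copy of all the marks. For a function $V$ of the marks, let $\underline V\in\mathbb R^N$ list its values at the players. Write $g^t=\underline{G^t}$ and $\sigma=\underline{\sigma_o}$.

*Step 1: the measurements.* We first treat case (a). The tree has fewer than $2T$ nodes, so the possible queries on $\mathcal Z_t$ form a vector space of dimension at most $2T^2$. Equip it with the supremum norm on $\mathcal Z_t$. By the usual volume bound, its ball of radius $B^2$ has a $\zeta$-net with at most $(3B^2/\zeta)^{2T^2}$ elements. Fix such a net in advance for every possible sequence of earlier queries.

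When the algorithm plays $x^t$, choose $\ell_t$ in this net within $\zeta$ of the function
$$z\longmapsto\big\langle x^t,\underline{Y_{t-1}(z)}\big\rangle,$$
which is bounded by $RB\le B^2$. Compute $z^t$ and return
$$u^t=\operatorname{sat}_{\bar u}\big(x^t+\underline{Y^t}/\lambda\big). \tag{3.16}$$
By induction, $x^t$ depends only on the players' marks revealed at time $t-1$.

*Step 2: choice of the marks.* We claim that, with positive probability, the following hold for all $s,t\le T$:
$$\begin{gathered}
|\langle x^t,g^s\rangle-\ell_t(z^s)|\le2\zeta,\qquad |\langle x^t,\sigma\rangle|\le\zeta,\qquad \langle g^t,\sigma\rangle\ge\mu-\zeta,\\
\|g^t-g^s\|^2\le\mathbb E(G^t-G^s)^2+\zeta,\qquad \big\|\underline{\widehat G^t}-g^t\big\|_1\le7\sqrt{J\gamma}+\zeta.
\end{gathered} \tag{3.17}$$
Here $\mathbb E$ integrates over one fresh copy of the marks, with the functions held fixed.

There are at most $Q=(3B^2/\zeta)^{2T^3}$ possible query sequences, and this set of sequences is nonrandom. Fix one sequence and its answers. Conditional on the players' marks revealed at time $t-1$, the actual profile $x^t$ is fixed. The quantities
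$$\big\langle x^t,\underline{G(z^s)-Y_{t-1}(z^s)}\big\rangle\qquad\text{and}\qquad\langle x^t,\sigma\rangle$$
are then averages of independent centered variables. For the fixed sequence, the last three quantities in (3.17) are also averages of independent variables, with means given or bounded by $\mathbb E(G^t-G^s)^2$, (3.5) and (3.13).

All summands are bounded by $4B^2$. Hence the probability that any of these averages, for any sequence, deviates by more than $\zeta$ is at most
$$10T^2Q\exp(-N\gamma^{102}/32). \tag{3.18}$$
Since $T=2^{J^2}$ and $1/\gamma=2^{O(J)}$, this is below one when $N\ge T^4$. Together with the choice of $\ell_t$, this proves (3.17).

In case (b), no nets are needed. Inductively, (3.16) makes $x_i^t$ a fixed $\mathcal F_{t-1}$-measurable function $V_i^t$ of player $i$'s own marks. Choose
$$\ell_t(z)=\frac1N\sum_i\mathbb E[V_i^tY_{t-1}(z)]=\frac1N\sum_i\mathbb E[V_i^tG(z)].$$
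The query sequence is now nonrandom, and $\langle x^t,g^s\rangle$ is an average of independent variables with mean $\ell_t(z^s)$. Thus (3.18) holds with $Q=1$, and $N\ge\kappa^4\ge\gamma^{-112}$ suffices.

In either case, fix marks satisfying (3.17).

*Step 3: construction of the game.* By (3.12) and (3.17),
$$\langle g^t-g^s,x^t-x^s\rangle\ge\eta\|g^t-g^s\|^2-9\zeta. \tag{3.19}$$
Add the pair $x^0=-\sigma$, $g^0=\lambda\sigma$. Then (3.19) also holds for $s=0$, because for $t\ge1$,
$$\langle g^t-g^0,x^t-x^0\rangle\ge\mu-2\gamma-3\zeta-2\lambda\ge\mu/2\ge\eta(B+1)^2.$$

For $r^t=x^t-2\eta g^t$, inequality (3.19) reads
$$\|r^t-r^s\|^2\le\|x^t-x^s\|^2+36\eta\zeta.$$
Let $e_0,\dots,e_T$ be orthonormal vectors in an auxiliary Euclidean space. The assignment $(x^t,\sqrt{18\eta\zeta}\,e_t)\mapsto r^t$ is 1-Lipschitz. Extend it by Kirszbraun's theorem and set the auxiliary variable to zero. This gives a 1-Lipschitz map $W:\mathbb R^N\to\mathbb R^N$ with $\|W(x^t)-r^t\|\le\sqrt{18\eta\zeta}$.

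The map $(\mathrm{Id}-W)/(2\eta)$ is monotone and $1/\eta$-Lipschitz, and its value at $x^t$ is within $2.2\gamma$ of $g^t$. Convolution with a sufficiently narrow mollifier gives a smooth, monotone, $1/\eta$-Lipschitz map $\Phi$ with $\|\Phi(x^t)-g^t\|\le3\gamma$ for $0\le t\le T$. Define
$$x^*=-\sigma,\qquad \Gamma(x)=x-x^*+\frac{\Phi(x)-\Phi(x^*)}\lambda.$$
This map is 1-strongly monotone and vanishes at $x^*$. Its Lipschitz constant is at most $1+1/(\lambda\eta)\le\gamma^{-28}\le\kappa$, so Assumption 2.1 holds.

*Step 4: consistency.* By construction, $\|\Gamma(x^t)-x^t-g^t/\lambda\|\le6\gamma/\lambda$. By (3.15), replacing $Y^t$ with $\widehat G^t$ does not change (3.16). Therefore (2.1) holds with
$$\xi^t=x^t+\underline{\widehat G^t}/\lambda-\Gamma(x^t),\qquad \|\xi^t\|_1\le\frac{7\sqrt{J\gamma}+\zeta+6\gamma}{\lambda}\le64\sqrt J\,\mu\le\delta.$$
In this game and with these errors, the algorithm plays exactly $x^1,\dots,x^T$. Finally,
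$$\|x^t-x^*\|\ge\langle x^t+\sigma,\sigma\rangle\ge1-\zeta\ge0.99.\qquad\square$$

**Remark 3.1.** Under the conditions of Theorem 3.1, part (b) excludes every round bound polynomial in $N$ and $\kappa$ for uncoupled algorithms. Part (a) excludes every bound of the form $\kappa^{O(1)}N^{a}$ with $a<1/4$ for general algorithms.

## 4 A matching algorithm using gradient signs

To show that the exponent has the correct order, we pass the signs through an integrator of small fractional order. Put
$$p=2\log(36\kappa),\qquad \beta=\frac1{20p},\qquad h=\frac1{800\kappa},\qquad \rho=1-(h/2)^{1/\beta},$$
and let $(1-\rho s)^{-\beta}=\sum_{j\ge0}k_js^j$. The coefficients decrease from $k_0=1$ to zero and sum to $2/h$. With rounds numbered from zero, the algorithm is
$$x_i^0=0,\qquad x_i^t=-h\sum_{j=0}^{t-1}k_j\operatorname{sign}(u_i^{t-1-j}). \tag{4.1}$$
It is uncoupled, and it satisfies $|x_i^t|\le2$ and $|x_i^t-x_i^{t-1}|\le2h$.

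**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $R\ge2$ and $\delta\le1/200$. For every $N$ and every $n\ge5(600\kappa/h)^2/(1-\rho)$, algorithm (4.1) satisfies*
$$\Big\|\frac1n\sum_{t=1}^nx^t-x^*\Big\|\le\frac12.$$
*The required value of $n$ is $\kappa^{O(\log\kappa)}$ as $\kappa\to\infty$.*

*Proof.* For $1\le t\le n$, put
$$e^t=x^t-x^*,\qquad g^t=\Gamma(x^t),\qquad y^t=\operatorname{sign}(u^{t-1})+x^*/2,$$
and extend these sequences by zero to $\mathbb Z$. Write $[g,e]=\frac1n\sum_t\langle g^t,e^t\rangle$, and let $|\cdot|_p$ be the $\ell^p$ norm over $(t,i)$ with weight $1/(nN)$. Put $a=|g|_1$. We have $|g|_2\le3\kappa$ and $|e|_2^2\le[g,e]\le3a$. By convexity, it suffices to prove $a\le1/12$.

Let $S$ be the unit delay, and define
$$L=(I-\rho S)^\beta,\qquad \mathcal H=\frac12\sum_{j\ne0}\frac{\rho^{|j|}}jS^j,\qquad U=\exp(\beta\mathcal H).$$
The operator $\mathcal H$ is skew-adjoint, so $U$ is an isometry of $\ell^2$. The numbers $\rho^{|j|}$ are the Fourier coefficients of the Poisson probability kernel. Thus $\mathcal H$ is an average of isometric conjugates of $\pi/2$ times the discrete Hilbert transform, and its $\ell^p$ norm is at most $p$. Hence $U-I$ has $\ell^p$ norm at most $\exp(1/20)-1$.

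Expanding the logarithms gives
$$UL=\big((I-\rho S)(I-\rho S^{-1})\big)^{\beta/2}=(1+\rho^2)^{\beta/2}(I-P)^{\beta/2},\qquad P=\frac{\rho(S+S^{-1})}{1+\rho^2}.$$
By the binomial series, this is a nonnegative combination of the operators $I-P^k$. Each $P^k=(p_{ts})$ is symmetric and nonnegative, with row sums at most one. Therefore
$$n[g,(I-P^k)e]=\frac12\sum_{t,s}p_{ts}\langle g^t-g^s,e^t-e^s\rangle+\sum_t\Big(1-\sum_sp_{ts}\Big)\langle g^t,e^t\rangle\ge0.$$
The inequality follows from monotonicity, since the zero terms of the sequences correspond to the point $x^*$. Thus $[g,ULe]\ge0$.

Write $L=I-\sum_{j\ge1}\pi_j\rho^jS^j$, where $\pi_j\ge0$ and $\sum_j\pi_j=1$. From (4.1) and $(1-\rho)^\beta=h/2$, we get $Le=-hy+r$. Here $r^t=0$ for $t\le0$, $|r_i^t|\le\rho^t$ for $1\le t\le n$, and $|r_i^t|\le3\rho^{t-n}$ for $t>n$. Consequently
$$[g,Uy]\le\frac{|g|_2|r|_2}h\le\frac{3\kappa}h\sqrt{\frac5{n(1-\rho)}}\le\frac1{200}. \tag{4.2}$$

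The vector $g^t$ is within $\delta+2\kappa h$, in $\|\cdot\|_1$, of $\Gamma(x^{t-1})+\xi^{t-1}$, whose signs were measured. Since $|x_i^*|\le1$,
$$[g,y]\ge\frac a2-2\delta-4\kappa h\ge\frac a2-\frac3{200}. \tag{4.3}$$

Suppose that $a>1/12$. Interpolation gives $|g|_{p/(p-1)}\le a(3\kappa/a)^{2/p}\le\exp(1)\,a$. Since $|y|_p\le3/2$, Hölder's inequality yields
$$|[g,(U-I)y]|\le\tfrac32\exp(1)\big(\exp(1/20)-1\big)a\le a/4.$$
With (4.2) and (4.3), this gives $a\le0.08$, a contradiction. □

The players can play their time averages in one further round. Theorems 3.1 and 4.1 therefore give the following.

**Corollary 4.1.** *Let $2\le R\le\kappa^{1/250}$, $0<\bar u\le\kappa^{1/250}$ and $\kappa^{-1/250}\le\delta\le1/200$. Under Assumptions 2.1 and 2.2, the optimal deterministic number of rounds needed to guarantee $\|x^t-x^*\|\le1/2$, in the worst case over $N$, is $\kappa^{\Theta(\log\kappa)}$ as $\kappa\to\infty$. This holds both for general algorithms and for uncoupled algorithms that use only signs.*

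## 5 Examples

**Example 5.1 (finite-time seeking laws).** For scalar actions, both velocity laws in [1] are functions of a saturated partial derivative. Consider their sampled versions, with exact knowledge of the profile, any prescribed step sizes, projection on $[-R,R]$, and measurements as in (2.1). These algorithms are uncoupled. In the parameter range of Theorem 3.1, they need more than $\kappa^{c\log\kappa}$ samples in some game with $\lceil\kappa^4\rceil$ players. Adding momentum or gains adapted to a player's own measurements does not change this conclusion.

**Example 5.2 (generalized fictitious play).** The point $s^t=-R\operatorname{sign}(u^t)$ minimizes $\langle\Gamma(x^t),\cdot\rangle$ over the box up to an additive error $2R\delta$. Such inexact oracles are standard for Frank–Wolfe methods [18]. For any prescribed steps $\alpha_t\in[0,1]$, the iteration
$$x^{t+1}=x^t+\alpha_t(s^t-x^t)$$
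is uncoupled. Thus, with $R=1$ and oracle error $2\kappa^{-1/250}$, no step schedule reaches distance $1/2$ in a number of rounds polynomial in $N$ and $\kappa$ for all games satisfying Assumption 2.1.

**Example 5.3 (a high saturation level).** The errors alone do not cause the lower bound. Take $\bar u=800\kappa^2$ and $\delta\le1/200$, and use
$$x^{t+1}=\operatorname{sat}_1(x^t-hu^t),\qquad h=\frac1{250\kappa^2},$$
starting from the origin. Write $g=\Gamma(x^t)$, so that $\|g\|\le2\kappa$. Then
$$\|u^t-g\|_1\le\delta+\|g\|^2/\bar u\le\frac1{100},\qquad \|u^t\|\le\|g\|+\sqrt{2\bar u\delta}\le5\kappa.$$
Strong monotonicity and $|x_i^t-x_i^*|\le2$ give
$$\|x^{t+1}-x^*\|^2\le(1-2h)\|x^t-x^*\|^2+0.14h.$$
Distance $1/2$ is therefore reached in $O(\kappa^2)$ rounds.

## 6 Conclusion

For strongly monotone games with scalar actions, we determined the deterministic round complexity of seeking a Nash equilibrium from inexact signs or low-level saturated gradients. In the parameter range of Corollary 4.1, it is $\kappa^{\Theta(\log\kappa)}$ in the worst case over the number of players. Gradient play with a high saturation level is polynomial under the same errors. A polynomial settling time in continuous time thus does not imply an efficient sampled algorithm that tolerates these errors.

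The constants in both bounds are large, and the results are asymptotic. The lower-bound proof uses the measurement errors and the bounded action range in an essential way. We have not shown that it extends to $\delta=0$, to unbounded actions, to randomized algorithms, or to general algorithms with only polynomially many players.
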